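\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Py}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sr}{\mathrm{sr}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\st}[1]{\mathsf{#1}}

\title{Exact Discounting of Terminating POMDPs with Finite Linear Temporal Logic Constraints: Exponential Upper and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
Many tasks end when the agent observes a stop signal, whereas standard solvers for partially observable Markov decision processes (POMDPs) assume discounting. Kalagarla et al.\ reduce planning under a finite linear temporal logic (LTL$_f$) constraint exactly to discounted planning when the stopping time is exogenous and geometric. We determine, up to a constant factor in the exponent, how many states it takes to extend this reduction to observed stop signals. Every time-invariant $n$-state POMDP whose expected stopping time is bounded over all policies has a discounted counterpart that preserves the reward and the satisfaction probability of every policy. The counterpart has at most $2^n n^2|Q|^2|O|+1$ states, where $Q$ is the state set of the specification automaton and $O$ is the observation set. Conversely, $2^{\Omega(n)}$ states are necessary in the worst case, even for a reachability constraint, three actions, and expected stopping time $O(n^2)$. The lower bound covers every counterpart with the same actions and observations, bounded rewards, and an exogenous horizon of finite mean. It holds even if only the set of feasible policies has to be preserved. Under full observation, a classical transformation avoids this growth.
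\end{abstract}

\section{Introduction}

Markov decision processes (MDPs) and their partially observable extension, POMDPs, often describe tasks whose duration depends on what the agent does. A robot stops when it docks, and an inspection stops when an alarm sounds. The most widely used POMDP solvers, such as SARSOP~\cite{sarsop}, instead optimize a discounted reward. This amounts to stopping at a geometric time that is independent of the agent and of the system.

The distinction matters in the framework of Kalagarla et al.~\cite{source}, who maximize a total reward subject to a lower bound on the probability of satisfying an LTL$_f$ formula~\cite{ltlf}. Their algorithm allows exogenous horizons as well as stopping times of the agent's information process, provided that the mean is bounded over all policies. However, it needs an unconstrained solver for the stopping model at hand. They supply one for two exogenous models, the fixed and the geometric horizon. In the geometric case, their Lemma~2 identifies the Lagrangian with a discounted reward. How far can such an identity be extended?

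Under full observation the answer is classical. If every policy terminates, the Hoffman--Veinott transformation rescales each state by its largest expected lifetime and produces an equivalent discounted MDP with one additional state~\cite{veinott,fh}. Its effective horizon is of the order of that lifetime. For POMDPs, Bonet and Geffner~\cite{bg} give a transformation in the opposite direction, from discounted models to goal models. Undiscounted POMDPs have otherwise been treated directly, under assumptions on termination~\cite{patek}, costs~\cite{ccgk,hbc}, or posteriors~\cite{fgkpv}. We know of no earlier analogue of the Hoffman--Veinott transformation for general terminating POMDPs, and of no lower bound on its size.

In this paper, we show that an analogue exists and that its worst-case size is exponential. The difficulty is that the agent may be forced to stop only because it lacks information. A discounted model has to spread this risk over all histories, which forces it to predict which observations are dangerous. We construct POMDPs in which this prediction requires many hidden states.

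Several ingredients come from other work. Our examples use the hidden spot checks of finite-state verifiers~\cite{ds}. Their pattern of commitment, challenge, and certificate, and the extraction of a threshold function from a small model, are analogous to strategy extraction for quantified Boolean formulas~\cite{bcj,bbkms}. The final step uses known sign-rank bounds~\cite{forster,afr}. Our upper bounds build on belief supports, as used in~\cite{ccgk}, and on belief grids~\cite{lovejoy}. They resemble polyhedral Lyapunov functions, whose size for general stable switched systems cannot be bounded in terms of the dimension~\cite{aj}.

The results concern time-invariant POMDPs with an observed stop signal and a uniformly bounded expected stopping time. They are as follows.
\begin{enumerate}
\item We construct a discounted POMDP that preserves the reward and the satisfaction probability of every policy. Its size is exponential in the number $n$ of system states, but only quadratic in the size of the automaton. A second construction also preserves the largest expected lifetime up to a factor of two (Theorem~\ref{thm:upper}).

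\item We give an explicit family with three actions and four observations for which every such model needs $2^{\Omega(n)}$ states. This remains true for all exogenous horizons of finite mean, for time-varying models with bounded rewards, and for models that preserve only the feasible set (Theorem~\ref{thm:lower}).

\item With unrestricted action sets, we place the worst-case size for a reachability constraint and four observations between $2^{n/2}$ and $2^n$, up to polynomial factors. If the effective horizon must stay within a constant factor of the lifetime, the required size is unbounded already for $n=11$ (Theorem~\ref{thm:many}).
\end{enumerate}
A fixed additive error does not require exponential size. Section~\ref{sec:disc} describes what the lower bound says in that setting.

\section{Preliminaries}

Distributions are row vectors, $e_x$ is the unit vector at $x$, and $\|\cdot\|$ is the $\ell_1$ norm. The indicator of a condition is written $\mathbf 1[\cdot]$.

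\subsection{Labeled POMDPs}

\paragraph{Model}
We use the model of~\cite{source} with time-invariant data $\mathscr M=(S,A,P,\varpi,O,Z,AP,L,r)$. All sets are finite and $n=|S|$. The process evolves by $S_0\sim\varpi$, $O_t\sim Z(S_t;\cdot)$, and $S_{t+1}\sim P(S_t,A_t;\cdot)$. State $s$ has label $L(s)\subseteq AP$, and $r(s,a)$ is the reward. One observation $\bot\in O$ is the \emph{stop signal}, and
\[
T=\min\{t:O_t=\bot\}.
\]
We write $p_0$ for the least positive value of $P(s,a;s')Z(s';o)$.

A \emph{history} is a sequence $h=o_0a_0\cdots a_{t-1}o_t$, of length $|h|=t$. Let $p(h)$ be the probability of its observations when its actions are played. A history is \emph{open} if it does not contain $\bot$, and \emph{admissible} if $\bot$ occurs at most in its last position.

\paragraph{Pure and Mixed Policies}
A pure policy $\pi$ maps histories to actions. A mixed policy $\mu$ is a finitely supported distribution over pure policies. Its reward is
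\[
\mathcal R(\mu)=\E_\mu\Big[\sum_{t=0}^T r(S_t,A_t)\Big].
\]
We adopt the standing assumption of~\cite{source}.

\begin{assumption}\label{ass}
$\sup_\pi\E_\pi[T]<\infty$.
\end{assumption}

A state is \emph{live} if it can be the current state after some open history of positive probability. The \emph{lifetime} $\tau$ is the supremum, over live states and pure continuation policies, of the expected number of further transitions until the stop signal. Clearly $\E_\pi[T]\le\tau$. Conversely, Assumption~\ref{ass} implies $\tau<\infty$, since any continuation can be appended to a history that reaches the live state.

\subsection{Specifications and Automata}

Let $\Py_\mu(\varphi)$ be the probability that the word $L(S_0)\cdots L(S_T)$ satisfies the LTL$_f$ formula $\varphi$. The words that satisfy $\varphi$ are those accepted by a deterministic finite automaton (DFA)~\cite{ltlf}. We denote its state set by $Q$, its initial state by $q_0$, its accepting set by $F$, and its successor of $q$ on the letter $L(s)$ by $q\cdot L(s)$. Our lower bounds use only the formula $\mathbf F\,\mathit{goal}$ (``eventually $\mathit{goal}$''), for which $|Q|=2$.

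\subsection{Sign Rank}

For $G:\mathcal X\times\mathcal X\to\{0,1\}$, the \emph{sign rank} $\sr(G)$ is the least rank of a real matrix $W$ with $(-1)^{G(x,y)}W(x,y)>0$ for all $x,y$. We use two published bounds.
\begin{itemize}
\item If $\mathcal X=\{0,1\}^k$ and $G(x,y)=\sum_jx_jy_j\bmod 2$, then $\sr(G)\ge2^{k/2}$ (Forster~\cite{forster}).
\item If $|\mathcal X|=N$, then some $G$ has $\sr(G)\ge N/32$ (Alon, Frankl, and R\"odl~\cite{afr}).
\end{itemize}

\section{Problem Formulation and Solution Strategy}

The planning problem of~\cite{source} is
\begin{equation}\tag{P1}\label{P1}
\max_\mu\ \mathcal R(\mu)\quad\text{s.t.}\quad\Py_\mu(\varphi)\ge1-\delta .
\end{equation}
We want to express it in a model whose horizon is exogenous.

A \emph{surrogate} for $\mathscr M$ is a finite POMDP $\mathscr N$ with the same actions and observations, together with an independent random horizon $T'$ of finite mean. The two models therefore have the same policies. In $\mathscr N$, the symbol $\bot$ is an ordinary observation. The kernels and rewards $r'_t$ of $\mathscr N$ are arbitrary and may depend on time, subject only to $|r'_t|\le\Lambda$ for some finite $\Lambda$. The value of a policy is
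\begin{equation}\label{eq:V}
V(\mu)=\sum_{t\ge0}\Py[T'\ge t]\;\E^{\mathscr N}_\mu\big[r'_t(S'_t,A_t)\big].
\end{equation}
The surrogate is \emph{discounted} if $\Py[T'\ge t]=\gamma^t$ for some $\gamma<1$. Its \emph{effective horizon} is then $1/(1-\gamma)$.

A surrogate is \emph{exact} if it has one reward function with $V(\mu)=\mathcal R(\mu)$ for all $\mu$, and another with $V(\mu)=\Py_\mu(\varphi)$ for all $\mu$. We ask how many states an exact surrogate needs.

\subsection{Lifts of the Product POMDP}

Let $X=S\times Q$ be the state space of the product in~\cite{source}. Define
\begin{align*}
b_o(s,q)&=\varpi(s)Z(s;o)\,\mathbf 1[q=q_0],\\
M_{a,o}\big((s,q),(s',q')\big)&=P(s,a;s')Z(s';o)\\
&\qquad\times\mathbf 1[q'=q\cdot L(s)],\\
f(s,q)&=\mathbf 1[q\cdot L(s)\in F].
\end{align*}
The unnormalized belief after an admissible history $h$ is
\[
b_h=b_{o_0}M_{a_0,o_1}\cdots M_{a_{t-1},o_t}.
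\]

The Hoffman--Veinott transformation needs positive state weights that contract under every action. Such weights need not exist on $X$. For example, let a fresh hidden fair bit be drawn at each step, and let the process stop as soon as the agent's binary action equals that bit. Every policy stops after two steps on average. An agent who saw the state would never stop, so no state weights can contract. We therefore change the state space first.

A \emph{lift} consists of a finite set $Y$, a map $\obs:Y\to O$, a nonnegative row vector $\iota$ on $Y$, nonnegative $Y\times Y$ matrices $K_a$, and a $Y\times X$ matrix $\Pi$. Let $I_o$ be the coordinate projection onto $\obs^{-1}(o)$, and put
\[
\iota_h=\iota I_{o_0}K_{a_0}I_{o_1}\cdots K_{a_{t-1}}I_{o_t}.
\]
We require that $K_a(y,\cdot)=0$ when $\obs(y)=\bot$, and that $\iota_h\Pi=b_h$ for every admissible $h$. The next lemma applies the Hoffman--Veinott rescaling to a lift.

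\begin{lemma}\label{lem:hv}
Let Assumption~\ref{ass} hold. Suppose that a lift has a positive column vector $w$ with $K_aw\le\gamma w$ for all $a$, where $0<\gamma<1$. Then there is an exact time-invariant surrogate with $|Y|+1$ states and discount factor $\gamma$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:hv}.
\end{proof}

\begin{theorem}[Exact Discounting]\label{thm:upper}
Under Assumption~\ref{ass}, there are exact time-invariant discounted surrogates with each of the following parameters:
\begin{enumerate}
\item[(a)] at most $2^nn^2|Q|^2|O|+1$ states and
\[
\gamma=1-\tfrac12\big(p_0/(4n^3)\big)^{2^n};
\]
\item[(b)] at most $(\lceil2n\tau\rceil|Q|+1)^n|O|+1$ states and
\[
\gamma=1-1/(2\tau).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

In part (a), a hidden state records a set $U\subseteq S$ from which the agent cannot avoid a risk of stopping. Attaching a DFA state to every member of $U$ would cost $|Q|^n$. Instead, we store two samples from the product and use the second to share the risk equally among all pairs. This keeps $Q$ out of the exponential factor.

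\begin{remark}
In either surrogate, $\mathcal R(\mu)+\lambda\Py_\mu(\varphi)$ is a discounted value for every $\lambda$. Thus, each unconstrained problem in Algorithm~1 of~\cite{source} becomes a discounted POMDP with no modeling error.
\end{remark}

\section{A Sign-Rank Approach for Bounding the Size of a Surrogate}

In this section, $\varphi=\mathbf F\,\mathit{goal}$, $O=\{\sharp,0,1,\bot\}$, and $r\equiv1$. Our examples have the following features in common.
\begin{itemize}
\item The initial state $\st{start}$ emits $\sharp$. The absorbing states $\st{fail}$ and $\st{goal}$ emit $\bot$, and only $\st{goal}$ is labeled $\mathit{goal}$. Other states emit a fair bit unless we specify otherwise.
\item The action $\st{quit}$ leads to $\st{goal}$.
\item Any other action causes a \emph{restart}, that is, a move to $\st{start}$, with probability $\rho\in(0,1/3]$. With the remaining probability, the rule given in the example applies. The state $\st{idle}$ is left only by a restart or by $\st{quit}$.
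\end{itemize}

A \emph{round} of a history consists of an observation $\sharp$ and the actions and bits that follow it, up to the next $\sharp$. For an open history with $o_0=\sharp$, define the reference probability
\[
\nu(h)=\prod_{t=1}^{|h|}\nu(o_t),\quad \nu(\sharp)=\rho,\quad\nu(0)=\nu(1)=\tfrac{1-\rho}2 .
\]

A \emph{script} for $G:\mathcal X\times\mathcal X\to\{0,1\}$ assigns to each pair $(x,y)$ an infinite action word that avoids $\st{quit}$ and begins with $u_xv_y$. The words $u_x$ have a common positive length, and so do the words $v_y$. Put $\ell=|u_xv_y|$. An open history with $o_0=\sharp$ is \emph{honest} if, for each of its rounds, there is a pair $(x,y)$ such that
\begin{enumerate}
\item the actions of the round are a prefix of the word for $(x,y)$, and
\item if the round contains at least $\ell$ observed bits, then the $\ell$-th one is $G(x,y)$.
\end{enumerate}

Honest histories will carry little or no risk of stopping. To compensate for its exogenous horizon, a surrogate must therefore assign long honest histories much more than their reference probability. A small surrogate cannot do so. Let $p'(h)$ denote the probability of the observations of $h$ in the surrogate, given the actions of $h$.

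\begin{lemma}\label{lem:sign}
Fix a script for $G$ and a surrogate with fewer than $\sr(G)$ states. For every integer $t\ge0$, there is an honest history $h$ with $t\le|h|<t+\ell$ and $p'(h)\le\nu(h)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sign}.
\end{proof}

\subsection{Fixed Action Set}

For $k\ge1$, the POMDP $\mathscr M_k$ has actions $\{0,1,\st{quit}\}$ and $\rho=1/(3k+2)$. Number the steps of a round from $0$. The bit played at step $0$ is ignored. Call the next $3k$ action bits
\[
x_1,\dots,x_k,\quad y_1,\dots,y_k,\quad z_1,\dots,z_k,
\]
and let $c$ be the bit observed at step $2k+1$. The agent sees $c$ after choosing $x$ and $y$, and before choosing $z$.

On leaving $\st{start}$, the process secretly selects one of $k+1$ tests uniformly at random. Test $j\ge1$ checks that $z_j=x_jy_j$ and begins in $\st{wait}_j$. Test $0$ checks that $z_1\oplus\dots\oplus z_k=c$ and begins in $\st{count}_1$. For an action $a\in\{0,1\}$ and a stored bit $b$, the transitions are
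\begin{align*}
\st{wait}_i&\to\st{wait}_{i-1}&&(1<i\le k),\\
\st{wait}_1&\to\st{hold}_{1,a},\\
\st{hold}_{i,b}&\to\st{hold}_{i+1,b}&&(i<2k,\ i\ne k),\\
\st{hold}_{k,b}&\to\st{hold}_{k+1,ab},\\
\st{count}_i&\to\st{count}_{i+1}&&(i<2k),\\
\st{count}_{2k}&\to\st{sum}_{1,c}&&(c\text{ a fair bit}),\\
\st{sum}_{i,b}&\to\st{sum}_{i+1,b\oplus a}&&(i<k).
\end{align*}
The state $\st{sum}_{1,c}$ emits $c$. The states $\st{hold}_{2k,b}$ and $\st{sum}_{k,b}$ move to $\st{idle}$ if $a=b$, and to $\st{fail}$ otherwise. Tests $1,\dots,k$ share their states, so $n=9k+4$.

For a surrogate, put $\Gamma(t)=\sum_{i\ge t}\Py[T'\ge i]$. Since $T'$ has finite mean, $\Gamma(t)\to0$.

\begin{theorem}[Exponential Lower Bound]\label{thm:lower}
The POMDP $\mathscr M_k$ has $9k+4$ states and satisfies Assumption~\ref{ass} with $\tau=O(k^2)$. Let $V$ be the value of any surrogate with fewer than $2^{k/2}$ states. Then:
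\begin{enumerate}
\item[(a)] $V(\mu)$ is not an affine function with nonzero slope of $\mathcal R(\mu)$, nor of $\Py_\mu(\varphi)$. In particular, the surrogate is not exact.
\item[(b)] For every $\delta\in(0,1)$ and every real $v$, the set of mixed policies with $V(\mu)\ge v$ differs from the feasible set of~\eqref{P1}.
\item[(c)] No $C\ge1$ satisfies $\Py_\pi(\varphi)/C\le V(\pi)\le C\,\Py_\pi(\varphi)$ for all pure $\pi$.
\item[(d)] For every integer $t\ge0$ with $\Lambda\Gamma(t)\le1/4$,
\[
\sup_\pi|V(\pi)-\Py_\pi(\varphi)|\ge\tfrac14(3k+2)^{-t-2k}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\subsection{Unrestricted Action Sets}

The state bounds in Theorem~\ref{thm:upper} do not depend on $|A|$. Allowing more actions gives a better exponent. It also shows that the size in part (a) and the horizon in part (b) of that theorem cannot be achieved together.

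\begin{theorem}\label{thm:many}
Let $\varphi=\mathbf F\,\mathit{goal}$. There are POMDPs with four observations that satisfy Assumption~\ref{ass} and have the following properties.
\begin{enumerate}
\item[(a)] For each even $k\ge2$, there is one with $n=2k+7$ states and $\tau\le32k$ for which every exact surrogate has at least
\[
\frac1{32}\binom{k}{k/2}=\Omega\big(2^{n/2}/\sqrt n\big)
\]
states.
\item[(b)] For all integers $N,\omega\ge2$, there is one with $11$ states and $\tau\le64\,\omega^N$ for which every exact discounted surrogate with fewer than $N/32$ states has
\[
\frac1{1-\gamma}\ge\frac{\omega^{N+1}}2\ge\frac{\omega\tau}{128}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:many}.
\end{proof}

\section{Discussion}\label{sec:disc}

\paragraph{Additive Error}
Truncation gives small approximate surrogates. Run the product POMDP, store the current observation in the state, and enter a sink after $\bot$. Fix $t\ge2$ and $\gamma=1-1/t$. Pay $\gamma^{-i}f(x)$ if the first stop signal occurs in state $x$ at a time $i\le t$, and pay nothing otherwise. This surrogate has $n|Q||O|+1$ states and time-varying rewards bounded by $4$.

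Its error in the satisfaction probability is at most $\Py_\mu[T>t]$. Applying Markov's inequality to successive blocks of $\lceil2\tau\rceil$ steps bounds this by $2^{-\lfloor t/\lceil2\tau\rceil\rfloor}$. An effective horizon $H=O(\tau\log(1/\epsilon))$ therefore suffices for error $\epsilon\le1/2$.

For small surrogates, this dependence on $\epsilon$ is nearly optimal. Fix $k$ and $\Lambda\ge1$, and apply Theorem~\ref{thm:lower}(d) with $t=\lceil H\ln(4\Lambda H)\rceil$. A discounted surrogate for $\mathscr M_k$ with fewer than $2^{k/2}$ states needs
\[
H=\Omega\left(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right)\quad\text{as }\epsilon\to0 .
\]
With $2^{O(k\log k)}$ states, Theorem~\ref{thm:upper}(b) attains zero error at $H=O(k^2)$.

\paragraph{Scope}
The lower bounds concern reductions that preserve policy values or feasibility, as those of~\cite{source,veinott,bg} do. They do not apply to a procedure that only has to return one good policy. We have not determined the constant in the exponent, or whether the factor $|Q|^2$ can be reduced. The number of states needed to keep the horizon within $O(\tau)$ is also open. For $n=11$, our lower bound is logarithmic in $\tau$ and our upper bound is polynomial.

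\section{Conclusions}

The reduction of LTL$_f$-constrained planning to discounted planning extends exactly from geometric horizons to observed stop signals in time-invariant POMDPs with uniformly bounded expected stopping time. For a reachability constraint and four observations, the worst-case number of states is $2^{\Theta(n)}$. No other exogenous horizon of finite mean removes this growth when rewards are bounded. The two kinds of stopping time admitted in~\cite{source} thus differ exponentially in succinctness, although the Hoffman--Veinott transformation reconciles them under full observation.

\appendices

\section{Proof of Lemma~\ref{lem:hv}}\label{app:hv}

Put $c=\iota w>0$. The surrogate has the states in $Y$ and an absorbing sink with zero reward. State $y$ emits $\obs(y)$, and the sink emits $\bot$. Define
\[
\varpi'(y)=\frac{\iota(y)w(y)}c,\qquad
P'(y,a;y')=\frac{K_a(y,y')w(y')}{\gamma\,w(y)} .
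\]
The row sums of $P'$ are at most one because $K_aw\le\gamma w$. The missing probability goes to the sink.

The weights telescope along each path in $Y$. Hence, given the actions of a history $h$ of length $t$, the probability of its observations together with $S'_t=y$ is
\begin{equation}\label{eq:tel}
\gamma^{-t}\iota_h(y)w(y)/c .
\end{equation}
This is zero unless $h$ is admissible. Extend $r$ to $X$ by ignoring the DFA state, and define two reward functions:
\begin{align*}
r'(y,a)&=\frac c{w(y)}\sum_x\Pi(y,x)\,r(x,a),\\
r''(y,a)&=\frac c{w(y)}\,\mathbf 1[\obs(y)=\bot]\sum_x\Pi(y,x)f(x).
\end{align*}

Fix a pure policy $\pi$, and let $h$ range over the admissible histories of length $t$ that are consistent with $\pi$. By~\eqref{eq:tel} and $\iota_h\Pi=b_h$,
\begin{align*}
\gamma^t\E^{\mathscr N}_\pi[r'(S'_t,A_t)]&=\sum_h\sum_xb_h(x)\,r(x,\pi(h))\\
&=\E_\pi\big[r(S_t,A_t)\mathbf 1[T\ge t]\big],\\
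\gamma^t\E^{\mathscr N}_\pi[r''(S'_t,A_t)]&=\sum_{h:\,o_t=\bot}\ \sum_xb_h(x)f(x)\\
&=\Py_\pi[T=t\text{ and }\varphi\text{ holds}].
\end{align*}
Summing over $t$, which Assumption~\ref{ass} justifies, gives $\mathcal R(\pi)$ and $\Py_\pi(\varphi)$. The identities for mixed policies follow by linearity.\hfill$\square$

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

In each part we construct a lift and apply Lemma~\ref{lem:hv}.

\subsection{Part (a)}

\emph{Ranks.} For $U\subseteq S$, let $\post(U,a,o)$ be the set of states $v$ with $P(u,a;v)Z(v;o)>0$ for some $u\in U$. Put $\mathcal U_0=\emptyset$. Let $\mathcal U_{j+1}$ consist of the nonempty sets $U$ such that, for every action $a$, either $\post(U,a,\bot)\ne\emptyset$ or $\post(U,a,o)\in\mathcal U_j$ for some $o\ne\bot$.

These families increase and stabilize by $j=2^n$. The \emph{rank} of $U$ is the least $j$ with $U\in\mathcal U_j$, and is infinite if there is none.

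A nonempty set of infinite rank has an action that cannot produce $\bot$ and whose nonempty successor sets all have infinite rank. By repeating such actions, the agent avoids stopping forever. If $\{s\}$ had infinite rank for a live state $s$, appending this behavior to a history that reaches $s$ would give $\Py_\pi[T=\infty]>0$. Hence every live singleton has finite rank.

\emph{States and weights.} Let $Y$ consist of the tuples $(o,U,x,x')$ with $x,x'\in U\times Q$, where either $o=\bot$ or $U$ is a set of live states of finite rank. Then $|Y|\le|O|2^nn^2|Q|^2$. The observation of a tuple is $o$, and its row of $\Pi$ is $e_x$.

The \emph{level} of $(o,U)$ is $0$ if $o=\bot$, and is the rank of $U$ otherwise. Put
\[
\eta=\frac{p_0}{2n^2},\qquad\theta_j=\frac12\Big(\frac\eta{2n}\Big)^j .
\]
Give a tuple of level $j$ the weight $1-\theta_j\in[1/2,1)$. For $z=(s,q)$, abbreviate $(o,\{s\},z,z)$ by $[o,z]$. The initial vector $\iota$ puts mass $b_o(z)$ on $[o,z]$.

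\emph{Transitions.} Rows with observation $\bot$ are zero. For the other rows, fix a set $U$ of live states of rank $j$ and an action $a$. Choose $o^*$ such that $U^*=\post(U,a,o^*)$ is nonempty and $(o^*,U^*)$ has level $j^*<j$. Write $\theta^*=\theta_{j^*}$.

For each $v\in U^*$, choose one \emph{parent} $u\in U$ with $P(u,a;v)Z(v;o^*)>0$. For $x=(u,q)\in U\times Q$, define
\begin{align*}
D(x,\cdot)&=\eta\sum_{v\text{ with parent }u}e_{(v,\,q\cdot L(u))},\\
R_o(x,\cdot)&=M_{a,o}(x,\cdot)-\mathbf 1[o=o^*]D(x,\cdot).
\end{align*}
Since $\eta\le p_0$, we have $R_o\ge0$. The mass $g_u=\|D(x,\cdot)\|$ does not depend on $q$, and
\[
g_u\le\frac1{2n},\qquad\sum_o\|R_o(x,\cdot)\|=1-g_u .
\]
The average of $g_u$ over $U$ is $\bar g=\eta|U^*|/|U|\ge\eta/n$. For $u,u'\in U$, put
\[
\sigma_{uu'}=\frac{\theta^*}2(1-\bar g-g_u+g_{u'})+\frac{1-\theta^*}2\Big(1-\frac{g_ug_{u'}}{\bar g}\Big).
\]
Both terms are nonnegative, because $\bar g+g_u\le1$ and $g_{u'}\le n\bar g$. Direct substitution gives
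\begin{align}
\frac2{|U|}\sum_{u'\in U}\sigma_{uu'}&=1-g_u,\label{eq:s1}\\
\sigma_{uu'}+\sigma_{u'u}+(1-\theta^*)\frac{g_ug_{u'}}{\bar g}&=1-\theta^*\bar g.\label{eq:s2}
\end{align}

Let $y=(\tilde o,U,x,x')$ with $\tilde o\ne\bot$, $x=(u,q)$, and $x'=(u',q')$. The row $K_a(y,\cdot)$ is the sum of two contributions. The first puts mass
\begin{equation}\label{eq:k1}
D(x,z)\,D(x',z')/\bar g
\end{equation}
on each $(o^*,U^*,z,z')$. The second puts mass
\begin{equation}\label{eq:k2}
\frac{\sigma_{uu'}}{1-g_u}R_o(x,z)+\frac{\sigma_{u'u}}{1-g_{u'}}R_o(x',z)
\end{equation}
on each $[o,z]$. All targets of positive mass belong to $Y$, since a successor of a live state with an observation other than $\bot$ is live.

\emph{Contraction.} The targets in~\eqref{eq:k1} have weight $1-\theta^*$ and total mass $g_ug_{u'}/\bar g$. Those in~\eqref{eq:k2} have weight at most one and total mass $\sigma_{uu'}+\sigma_{u'u}$. Also, $\theta^*\bar g\ge\theta_{j-1}\eta/n=2\theta_j$. By~\eqref{eq:s2},
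\[
(K_aw)(y)\le1-2\theta_j\le(1-\theta_j)^2\le\gamma\,w(y),
\]
where $\gamma=1-\theta_{2^n}$ is the stated discount factor.

\emph{The lift identity.} A \emph{packet} is a vector
\[
\sum_{x,x'}\beta(x)\beta(x')\,e_{(\tilde o,U,x,x')},
\]
where $\beta$ is uniform on a set that contains exactly one pair $(u,q_u)$ for each $u\in U$. The matrix $\Pi$ maps this packet to $\beta$. Each $e_{[o,z]}$ is a packet.

Multiply a packet with $\tilde o\ne\bot$ by $K_aI_o$. Contribution~\eqref{eq:k1} is present only if $o=o^*$. It is then $\bar g$ times the packet on $U^*$ defined by $\beta^*=\beta D/\bar g$. Indeed, every $v\in U^*$ has exactly one parent, so $\beta^*$ is uniform and has one DFA state for each $v$.

By~\eqref{eq:s1} and the symmetry between $x$ and $x'$, contribution~\eqref{eq:k2} is $\sum_z(\beta R_o)(z)\,e_{[o,z]}$. The result is therefore a nonnegative combination of packets. Its image under $\Pi$ is
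\[
\mathbf 1[o=o^*]\,\beta D+\beta R_o=\beta M_{a,o}.
\]
By induction on $|h|$, for every admissible $h$ the vector $\iota_h$ is a nonnegative combination of packets and $\iota_h\Pi=b_h$. This proves (a).

\subsection{Part (b)}

For a live state $s$ and a pure continuation policy $\pi$, let $t_\pi(s)\in[1,\tau]$ be the expected number of further transitions until $\bot$. For $b\ge0$ on $X$ with live support, put
\[
\Phi(b)=\sup_\pi\sum_{s,q}b(s,q)\,t_\pi(s).
\]
This function is positively homogeneous, depends only on the marginal of $b$ on $S$, and is $\tau$-Lipschitz in that marginal. Playing $a$ first and choosing the continuation separately after each observation shows that
\begin{equation}\label{eq:bell}
\Phi(b)\ge\|b\|+\sum_{o\ne\bot}\Phi(bM_{a,o}).
\end{equation}

Let $J=\lceil2n\tau\rceil$. A \emph{grid point} is a distribution on $X$ whose entries are multiples of $1/J$ and which uses at most one $q$ for each $s$. There are at most $(J|Q|+1)^n$ grid points.

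Every distribution $b$ on $X$ is the mean of a random grid point, obtained as follows. Divide $[0,1)$ into intervals whose lengths are the marginal probabilities of the states $s$. Shift the lattice of spacing $1/J$ uniformly at random, and give $s$ mass $1/J$ for each lattice point in its interval. Independently, draw one $q_s$ from the conditional law of $q$ given $s$.

The resulting grid point has support within that of $b$, and its marginal is within $n/J$ of that of $b$. When the support is live, the rounding increases $\Phi$ by at most $\tau n/J\le1/2$.

Let $Y$ consist of the pairs $(o,\beta)$, where $\beta$ is a grid point that has live support if $o\ne\bot$. The observation of $(o,\beta)$ is $o$, and its row of $\Pi$ is $\beta$. Its weight is $\Phi(\beta)$ if $o\ne\bot$, and $1/2$ otherwise.

Define $\iota$ by decomposing each $b_o$ into grid points as above, scaled by its mass. For $\tilde o\ne\bot$, define the row of $K_a$ at $(\tilde o,\beta)$ by decomposing each $\beta M_{a,o}$ in the same way. The remaining rows are zero. The decompositions are exact, so this is a lift. By~\eqref{eq:bell} and $\Phi(\beta)\le\tau$,
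\begin{align*}
(K_aw)(\tilde o,\beta)&\le\sum_{o\ne\bot}\Phi(\beta M_{a,o})+\frac12\sum_o\|\beta M_{a,o}\|\\
&\le\Phi(\beta)-\frac12\le\Big(1-\frac1{2\tau}\Big)\Phi(\beta).
\end{align*}
This proves (b).\hfill$\square$

\section{Proof of Lemma~\ref{lem:sign}}\label{app:sign}

Call an honest history \emph{settled} if it ends in $\sharp$ or if its last round contains at least $\ell$ observed bits. Call it \emph{light} if it is settled and $p'(h)\le\nu(h)$. The history consisting of $\sharp$ alone is light. It suffices to show that every light history $h$ has a light extension by between $1$ and $\ell$ steps.

Suppose first that $h$ does not end in $\sharp$. Let $a$ be the next action of the script. The three histories $hao$ with $o\in\{\sharp,0,1\}$ are settled, and
\[
\sum_op'(hao)\le p'(h)\le\nu(h)=\sum_o\nu(hao).
\]
Hence one of them is light.

Now suppose that $h$ ends in $\sharp$ and has no light extension by between $1$ and $\ell$ steps. Fix $x,y$. Extend $h$ by playing $u_xv_y$, breaking off at the first new $\sharp$. Partition the open outcomes into the set $C_\sharp$ of those that end in $\sharp$, and the sets $C_0,C_1$ of those that end in the bit $0$ or $1$ after $\ell$ steps.

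No outcome is a prefix of another. Extending $p'$ and $\nu$ additively to these sets, we have
\begin{align*}
p'(C_\sharp)+p'(C_0)+p'(C_1)&\le p'(h)\le\nu(h)\\
&=\nu(C_\sharp)+\nu(C_0)+\nu(C_1).
\end{align*}
Let $c=G(x,y)$. All members of $C_\sharp\cup C_c$ are settled, and none is light. Thus $p'(C_\sharp)>\nu(C_\sharp)$ and $p'(C_c)>\nu(C_c)$. It follows that
\[
p'(C_{1-c})<\nu(C_{1-c})=\nu(C_c)<p'(C_c).
\]
Therefore $W(x,y)=p'(C_0)-p'(C_1)$ has the strict sign $(-1)^{G(x,y)}$ for every pair $(x,y)$.

The time $i=|h|+|u_x|$ does not depend on $x$. For a surrogate state $s$, let $W_1(x,s)$ be the probability of observing $h$, then only bits while $u_x$ is played, and having $S'_i=s$. Starting from $S'_i=s$ and playing $v_y$, let $W_2(s,y)$ be the probability of observing only bits and ending in $0$, minus the probability of observing only bits and ending in $1$.

The Markov property gives $W=W_1W_2$. Hence the rank of $W$ is at most the number of surrogate states, which is less than $\sr(G)$. This is a contradiction.\hfill$\square$

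\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $G(x,y)=\sum_jx_jy_j\bmod2$.

\emph{Lifetime.} A round can be generated from three independent sources: the test index, the restart events, and fair bits $c_1,c_2,\dots$ shown at steps $1,2,\dots$. Test $0$ uses $c_{2k+1}$ as its stored bit. Fix a pure policy and the history before the round. The actions that the policy would play in the absence of a stop signal depend only on the last two sources.

With probability $(1-\rho)^{3k+1}\ge1/e$, there is no restart in the first $3k+1$ transitions. Condition on this event. If $\st{quit}$ is among the first $2k+1$ actions, the process stops in this round. Otherwise, $x$ and $y$ are determined by $c_1,\dots,c_{2k}$, and $c_{2k+1}\ne G(x,y)$ with probability $1/2$.

In that case, either one of the next $k$ actions is $\st{quit}$, or $z$ violates at least one test. A violated test is the selected one with probability at least $1/(k+1)$. Thus every round ends the process with conditional probability at least $1/(2e(k+1))$.

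A round, or the remainder of one, has conditional expected length at most $1/\rho$. Hence
\[
\tau\le(3k+2)\big(1+2e(k+1)\big),
\]
and Assumption~\ref{ass} holds.

\emph{Honest histories.} Use the script that plays $u_x=0x$, then $v_y=y$, then the bits $x_1y_1,\dots,x_ky_k$, and then $0$ forever. Here $\ell=2k+1$. No test can fail along an honest history $h$, or at the next scripted action. Therefore
\[
p(h)=\nu(h)\ge(3k+2)^{-|h|}.
\]

\emph{Two policies.} Fix $t$. By Forster's bound and Lemma~\ref{lem:sign}, there is an honest $h$ with $t\le|h|\le t+2k$ and $p'(h)\le\nu(h)$.

Let $\pi'$ be a pure policy that follows $h$, plays the next scripted action at $h$, and never plays $\st{quit}$. Let $\pi$ agree with $\pi'$ except that it plays $\st{quit}$ at $h$. After $h$, the policy $\pi$ stops in one step, whereas $\pi'$ takes at least two. Hence
\begin{equation}\label{eq:gap}
\begin{gathered}
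\Py_{\pi'}(\varphi)=0,\qquad\Py_\pi(\varphi)=\nu(h),\\
\mathcal R(\pi')-\mathcal R(\pi)\ge\nu(h).
\end{gathered}
\end{equation}

In the surrogate, the two policies behave identically unless $h$ occurs, and their rewards can differ only from time $|h|$ onward. By~\eqref{eq:V},
\begin{equation}\label{eq:small}
|V(\pi)-V(\pi')|\le2\Lambda\Gamma(|h|)\,p'(h)\le2\Lambda\Gamma(t)\,\nu(h).
\end{equation}

\emph{Part (a).} Suppose that $V$ is an affine function of $\mathcal R$ or of the satisfaction probability, with slope $c$. Then~\eqref{eq:gap} and~\eqref{eq:small} give $|c|\le2\Lambda\Gamma(t)$ for every $t$. Hence $c=0$.

\emph{Part (b).} Put $F_1(\mu)=\Py_\mu(\varphi)-1+\delta$ and $F_2(\mu)=V(\mu)-v$. Suppose that $F_1\ge0$ exactly when $F_2\ge0$. Quitting at once gives a policy $\mu_+$ with $F_1>0$, and never quitting gives a policy $\mu_-$ with $F_1<0$.

If $F_1(\mu)=0$, then $F_2(\mu)\ge0$, while every proper mixture of $\mu$ with $\mu_-$ has $F_2<0$. Hence $F_2(\mu)=0$. Put $c=F_2(\mu_-)/F_1(\mu_-)>0$. The affine function $F_2-cF_1$ vanishes at $\mu_-$ and on the set $\{F_1=0\}$.

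Every $\mu$ with $F_1(\mu)>0$ has a proper mixture with $\mu_-$ in that set. The function therefore vanishes at every such $\mu$, including $\mu_+$. Mixing with $\mu_+$ gives the same conclusion when $F_1(\mu)<0$. Thus $F_2=cF_1$, which contradicts (a).

\emph{Part (c).} The stated inequalities would give $V(\pi')=0$ and $V(\pi)\ge\nu(h)/C$. This contradicts~\eqref{eq:small} for large $t$.

\emph{Part (d).} Let $\epsilon$ be the supremum in the statement. By~\eqref{eq:gap} and~\eqref{eq:small}, $\nu(h)\le2\epsilon+\nu(h)/2$. Hence
\[
\epsilon\ge\tfrac14\nu(h)\ge\tfrac14(3k+2)^{-t-2k}.
\]
This completes the proof.\hfill$\square$

\section{Proof of Theorem~\ref{thm:many}}\label{app:many}

Both parts use one construction. Let $\mathcal X$ be a finite set, and choose $G$ with $\sr(G)\ge|\mathcal X|/32$. Suppose that we have vectors $\alpha_x,\beta_x\in[0,1]^k$ and numbers $0\le\zeta<1$ and $0<\xi\le1$ such that
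\begin{equation}\label{eq:ab}
\|\alpha_x\|\le1,\quad\alpha_x\cdot\beta_x\le\zeta,\quad\alpha_x\cdot\beta_{x'}\ge\xi\ \ (x\ne x').
\end{equation}

\emph{The POMDP.} Take $\rho=1/3$. Besides $\st{start}$, $\st{idle}$, $\st{fail}$, and $\st{goal}$, the states are $\st{row}_i$ and $\st{col}_i$ for $1\le i\le k$, together with $\st{pass}$, $\st{coin}_0$, and $\st{coin}_1$. There are $2k+7$ states in all. The state $\st{coin}_c$ emits $c$.

Besides $\st{quit}$, the actions are $\st{first}(x)$, $\st{second}(y)$, and $\st{check}(x,y)$ for $x,y\in\mathcal X$. In the absence of a restart, they act as follows.
\begin{itemize}
\item From $\st{start}$, the action $\st{first}(x)$ leads to $\st{row}_i$ with probability $\alpha_x(i)/3$, to $\st{pass}$ with probability $2/3$, and otherwise to $\st{idle}$. Other actions lead to $\st{fail}$.
\item From $\st{pass}$, the action $\st{second}(y)$ leads to $\st{col}_i$ with probability $\alpha_y(i)/2$, to each coin state with probability $1/4$, and otherwise to $\st{idle}$. Other actions lead to $\st{fail}$.
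\item Under $\st{check}(x,y)$, the state $\st{row}_i$ moves to $\st{fail}$ with probability $\beta_x(i)$, and $\st{col}_i$ does so with probability $\beta_y(i)$. Otherwise they move to $\st{idle}$. Other actions leave these states unchanged.
\item From $\st{coin}_c$, an action $\st{check}(x,y)$ with $G(x,y)=c$ leads to $\st{idle}$. Other actions lead to $\st{fail}$.
\end{itemize}

\emph{Lifetime.} Suppose that a round begins with $\st{first}(x)$ and $\st{second}(y)$, without a restart. The second observed bit $c$ is fair. Given the observations and no further restart, the action $\st{check}(x',y')$ leads to $\st{fail}$ with probability
\begin{equation}\label{eq:fail}
\tfrac13\big(\alpha_x\cdot\beta_{x'}+\alpha_y\cdot\beta_{y'}+\mathbf 1[G(x',y')\ne c]\big).
\end{equation}
If $c\ne G(x,y)$, this is at least $\xi/3$ for all $x',y'$. An action of the wrong kind in any of the first three steps stops the process with probability at least $1/3$, again given no restart.

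Every round therefore ends the process with conditional probability at least $(2/3)^3\cdot\frac12\cdot\frac\xi3=4\xi/81$. As in Appendix~\ref{app:lower},
\[
\tau\le3\Big(1+\frac{81}{4\xi}\Big)\le\frac{64}\xi .
\]

\emph{Small surrogates.} Use the script that plays $\st{first}(x)$, then $\st{second}(y)$, and then $\st{check}(x,y)$ forever, so that $\ell=2$. By~\eqref{eq:ab} and~\eqref{eq:fail}, every honest history satisfies $p(h)\ge(1-\zeta)^{|h|}\nu(h)$.

Suppose that an exact surrogate has fewer than $|\mathcal X|/32$ states, and take the reward function for which $V(\mu)=\Py_\mu(\varphi)$. Lemma~\ref{lem:sign} gives arbitrarily long honest histories with $p'(h)\le\nu(h)$. For each of them, define $\pi$ and $\pi'$ as in Appendix~\ref{app:lower}. Then $V(\pi)-V(\pi')=p(h)$, and the first inequality in~\eqref{eq:small} yields
\begin{equation}\label{eq:rate}
(1-\zeta)^{|h|}\le2\Lambda\Gamma(|h|)
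\end{equation}
for arbitrarily large $|h|$.

\emph{Part (a).} Let $\mathcal X$ be the family of $k/2$-element subsets of $\{1,\dots,k\}$. Let $\alpha_x$ be uniform on $x$, and let $\beta_x$ be the indicator of the complement of $x$. Then~\eqref{eq:ab} holds with $\zeta=0$ and $\xi=2/k$, so $\tau\le32k$. Inequality~\eqref{eq:rate} is impossible because $\Gamma(t)\to0$. Hence every exact surrogate has at least $\binom k{k/2}/32$ states.

\emph{Part (b).} Let $k=2$ and $\mathcal X=\{1,\dots,N\}$, and put
\[
\alpha_x=(\omega^{-x},\,\omega^{x-N-1}),\qquad\beta_x=(\omega^{x-N-1},\,\omega^{-x}).
\]
Then
\[
\alpha_x\cdot\beta_{x'}=\omega^{-N-1}\big(\omega^{x'-x}+\omega^{x-x'}\big).
\]
Thus~\eqref{eq:ab} holds with $\zeta=2\omega^{-N-1}$ and $\xi=\omega^{-N}$, and $\tau\le64\,\omega^N$. For a discounted surrogate, $\Gamma(t)=\gamma^t/(1-\gamma)$, so~\eqref{eq:rate} forces $\gamma\ge1-\zeta$. Hence $1/(1-\gamma)\ge\omega^{N+1}/2\ge\omega\tau/128$.\hfill$\square$

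\end{document}
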